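# Onset, amplitude, and passive suppression of micro-shimmy in single-track vehicle models with distributed tires

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed tire models predict that a slowly rolling car may start to oscillate by itself. This paper gives a rigorous theory of this *micro-shimmy* for the constant-speed single-track model with brush tires and a flexible carcass, without aligning moments or material damping. Both full adhesion and Coulomb friction are treated, the latter for contact pressures that vanish linearly at the patch edges. Unless the lateral tire stiffnesses are exactly balanced about the center of gravity, straight running is unstable on a set of speeds with an explicit positive density at zero. With friction, and under a nonresonance condition, periodic motions exist at small speeds $v$ well inside this set. They have amplitude of order $v$ and dissipate power of order $v^3$. At small speeds, no motion with initial energy below a constant times $v^{-2}$ exceeds these orders on time average. Under two geometric inequalities, the classical handling criterion is exact above an explicit speed, which proves a recent conjecture for such vehicles. Finally, a criterion decides, apart from borderline cases, which linear static steering laws with speed-independent gains remove the low-speed instability. A sufficient passive steering compliance of the rear axle stabilizes straight running at every speed, provided that the vehicle is then not oversteer.

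## I. Introduction

A rubber element that enters the contact patch of a tire stays on the road until it leaves the patch or slides. The lateral force therefore depends on the recent path of the wheel. This memory can destabilize motions that steady-state tire models declare stable. Takács, Stépán, and co-workers traced shimmy of towed wheels to waves traveling through the patch [1], studied its small-amplitude form experimentally [2], and found narrow instability regions for four-wheeled vehicles [3]. Romano, Aamo, Åslund, and Frisk obtained similar stability charts for a single-track model with a flexible carcass [4]. In [5], they suppressed the oscillations by steering both axles and instrumenting the front tires.

Several basic questions remain. In [4], [5], stability is tested numerically for each parameter set, and the charts suggest that mildly oversteer vehicles are immune. It is conjectured in [5] that stability at high speed is equivalent to understeer. The singular perturbation analysis of [6] justifies static tire models when a time-scale parameter is sufficiently small, but does not cover micro-shimmy. With partial sliding, limit cycles of towed wheels have been computed numerically [7], [8]. For complete vehicles, well-posedness and stabilization have been proved for semilinear friction laws [9], [10], which were adopted in part because coexisting stick and slip zones are hard to analyze [9].

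This paper addresses these questions for the model of [5] and for its counterpart with exact Coulomb friction. The contributions are as follows.

1. Every unsteered vehicle with $C_1l_1/\lambda_1\ne C_2l_2/\lambda_2$ is unstable at a positive, computable fraction of low speeds, with or without friction (Theorems III.1 and III.2). In particular, mild oversteer gives no immunity.
2. The conjecture of [5] holds, with an explicit speed threshold, under two geometric inequalities. It fails without any restriction (Theorem III.3 and Remark III.1).
3. With friction and under a nonresonance condition, micro-shimmy exists as a periodic motion of amplitude $\asymp v$ and power loss $\asymp v^3$. At low speed, these orders also bound the time averages of all motions in a large energy ball (Theorems IV.1 and IV.2).
4. The signs of two numbers decide whether a linear static steering law with fixed gains suppresses micro-shimmy at all low speeds (Theorem V.1). A passive rear compliance achieves this for the vehicles in item 1, without sensors or actuators.

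The analysis assumes constant speed and small angles. It neglects aligning moments, material damping, and load transfer. Trajectory tracking, the other objective of [5], is not considered.

The main tools are classical. They are the play operator [11], [12], instability by linearization [13], and the justification of describing functions by a fixed-point argument [14]. The scalar equation that governs low speeds has the form familiar from delayed feedback control [15].

Section II formulates the problem. Section III locates the instability, Section IV treats the nonlinear oscillations, and Section V their suppression. Section VI evaluates the results for the vehicle of [5], and Section VII concludes.

### A. Notation

The index $i\in\{1,2\}$ labels the front and rear axles, and is dropped when one axle is considered. The index $j$ labels vibration modes, and $\mathrm i$ is the imaginary unit. The mean over a contact patch is $\langle\cdot\rangle$, and $\operatorname{osc}$ denotes maximum minus minimum. Units are fixed. Unless stated otherwise, constants in $O(\cdot)$, $\lesssim$, and $\asymp$ depend only on the vehicle and the steering gains, for speeds $v\le1$.

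## II. Model description and problem formulation

### A. Model description

The vehicle has mass $m$, yaw inertia $I_z$, and constant speed $v>0$. Its axles lie at distances $l_1,l_2$ from the center of gravity, and $l=l_1+l_2$. The lateral velocity $v_y$, yaw rate $r$, and accumulated lateral slips $q_i$ obey

$$
\begin{aligned}
m\dot v_y&=-Y_1-Y_2-mvr, & I_z\dot r&=-l_1Y_1+l_2Y_2,\\
\dot q_1&=v_y+l_1r-v\delta_1, & \dot q_2&=v_y-l_2r-v\delta_2 ,
\end{aligned}\tag{1}
$$

where $Y_i$ are the axle forces and $\delta_i$ the steering angles.

Bristles cross the patch $0<x<2a_i$ at speed $v$. Their roots have lateral position $f_i(t)$ and their tips $g_i(x,t)$. With cornering stiffness $C_i$ and carcass stiffness $w_i$,

$$
z_i=f_i-g_i,\qquad z_i(0,t)=0,\qquad Y_i=\frac{C_i}{a_i}\langle z_i\rangle,\qquad f_i=q_i-\frac{Y_i}{w_i}.\tag{2}
$$

The relaxation lengths are $\lambda_i=a_i+C_i/w_i$, and the lateral stiffnesses are $k_i=C_i/\lambda_i$. A dot on a distributed variable denotes $\partial_t+v\partial_x$. Two contact laws are considered.

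- **Adhesive model:** $\dot g_i=0$. With $u_i(\xi,t)=2z_i(2a_i\xi,t)$, this is the model of [5].
- **Coulomb model:** $|z_i|\le b_i(x)$ and $z_i\dot g_i=b_i(x)|\dot g_i|$.

The bound $b_i$ is proportional to friction coefficient times contact pressure. It is assumed to vanish at both edges, to have Lipschitz constant $b_+$, and to satisfy $b_i(x)\ge b_-\min\{x,2a_i-x\}$ with $b_->0$. Parabolic and trapezoidal pressures qualify.

The steering law is

$$
\delta=F_v\,(v_y,r)^{\mathrm T}+F_Y\,Y,\tag{3}
$$

with real $2\times2$ matrices independent of $v$. The *unsteered* vehicle has $F_v=F_Y=0$. By (1), feedback of $Y$ is equivalent to feedback of lateral and yaw acceleration.

The state is $Z=(v_y,r,z_1,z_2)\in\mathbb R^2\times L^2\times L^2$. The positions $q_i,f_i,g_i$ are defined up to one additive constant per axle. *Straight running* is the equilibrium $Z=0$.

**Problem II.1.** Determine the speeds at which straight running is unstable, the size of the resulting motions, and the laws (3) that prevent them.

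### B. Vibration modes

Put $G_i=\langle g_i\rangle$. Then (2) gives $Y_i=k_i(q_i-G_i)$. In the coordinates

$$
X=(X',X''),\qquad X'=(\sqrt m\,v_y,\sqrt{I_z}\,r),\qquad X''=(Y_1/\sqrt{k_1},Y_2/\sqrt{k_2}),
$$

both models read

$$
\dot X=(J+vP)X-B\dot G,\qquad Y=B^{\mathrm T}X,\qquad f=G+HX,\tag{4}
$$

where

$$
J=\begin{bmatrix}0&-S^{\mathrm T}\\S&0\end{bmatrix},\quad
S=\begin{bmatrix}\sqrt{k_1/m}&l_1\sqrt{k_1/I_z}\\ \sqrt{k_2/m}&-l_2\sqrt{k_2/I_z}\end{bmatrix},\quad
B=\begin{bmatrix}0\\ \operatorname{diag}(\sqrt{k_i})\end{bmatrix},
$$

and $H=\operatorname{diag}(a_i/C_i)B^{\mathrm T}$. Moreover, $P=P_0-BF$, where $\delta=FX$ and the only nonzero entry of $P_0$ is $(P_0)_{12}=-\sqrt{m/I_z}$.

Let $0<\omega_1\le\omega_2$ be the singular values of $S$. Choose real orthonormal bases with $Se_j=\omega_jn_j$. Then $\zeta_j=(e_j,-\mathrm in_j)/\sqrt2$ satisfies $J\zeta_j=\mathrm i\omega_j\zeta_j$. Define

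$$
p_j=\zeta_j^*P\zeta_j,\qquad \gamma_j=\operatorname{Re}p_j,\qquad d_{ij}=\frac{(n_j)_i^2}{4\lambda_i}.
$$

Since $a_i<\lambda_i$, one has $\sum_i2a_id_{ij}<1/2$.

The off-diagonal entry of $S^{\mathrm T}S$ is $(k_1l_1-k_2l_2)/\sqrt{mI_z}$. Thus $k_1l_1\ne k_2l_2$ implies $\omega_1\ne\omega_2$. The same entry equals $(-1)^j(\omega_2^2-\omega_1^2)(e_j)_1(e_j)_2$. Whenever $\omega_1\ne\omega_2$, it follows that

$$
\gamma_j=(-1)^j\gamma_0-\tfrac12y_j^{\mathrm T}F_Yy_j,\qquad
\gamma_0=\frac{k_2l_2-k_1l_1}{2I_z(\omega_2^2-\omega_1^2)},\tag{5}
$$

where $y_j=\operatorname{diag}(\sqrt{k_i})n_j$. The gain $F_v$ affects only $\operatorname{Im}p_j$.

### C. Well-posedness and stability

For Lipschitz $f$ and $b$, the Coulomb law for one bristle has a unique Lipschitz solution, with $|\dot g|\le|\dot f|+|\dot b|$ [11], [12]. Two solutions satisfy

$$
|g(t)-\tilde g(t)|\le\max\Bigl\{|g(t_0)-\tilde g(t_0)|,\ \sup_{[t_0,t]}\bigl(|f-\tilde f|+|b-\tilde b|\bigr)\Bigr\}.\tag{6}
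$$

Indeed, $g$ increases only when $g=f-b$, and $\tilde g$ decreases only when $\tilde g=\tilde f+\tilde b$. Inequality (6) extends the solution map to continuous $f$. Comparison with a constant input gives

$$
|g(t)-g(t_0)|\le\sup_{[t_0,t]}|f-g(t_0)|.\tag{7}
$$

Define the energy, which is equivalent to $\|Z\|^2$, and the frictional power by

$$
E=\tfrac12|X|^2+\sum_i\frac{C_i}{2a_i}\bigl\langle(z_i-\langle z_i\rangle)^2\bigr\rangle,\qquad
D=\sum_iD_i,\quad D_i=\frac{C_i}{a_i}\langle b_i|\dot g_i|\rangle .
$$

**Lemma II.1 (Well-posedness).** *The Coulomb model has a unique global solution for every initial state with $|z_i|\le b_i$. Almost everywhere,*

$$
\dot G_i=\langle\dot g_i\rangle,\qquad |\dot f_i|+|\dot g_i|\lesssim|X|+v,\qquad \dot E=vX^{\mathrm T}PX-D.\tag{8}
$$

*Proof.* Put $W=X+BG=(X',\sqrt{k_1}q_1,\sqrt{k_2}q_2)$. The model is equivalent to

$$
\dot W=(J+vP)(W-BG[f]),\qquad f_i=\frac{a_i}{\lambda_i}q_i+\Bigl(1-\frac{a_i}{\lambda_i}\Bigr)G_i[f_i].\tag{9}
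$$

By (6), $G_i[\cdot]$ is causal and 1-Lipschitz in the supremum norm, on inputs with the prescribed initial value. The second equation is therefore a contraction, and its solution is a causal 1-Lipschitz function of $q_i$. Picard iteration solves the first equation globally.

Entering and leaving bristles both have $g=f$. Hence, for Lipschitz $f$, one has $\dot G=\langle\dot g\rangle$ and $|\dot G|\le|\dot f|+b_+v$. The contraction thus preserves the closed condition $|\dot f|\le|\dot q|+\lambda b_+v/a$, which gives the second assertion. Finally,

$$
\frac{d}{dt}\frac{C_i}{2a_i}\langle z_i^2\rangle=Y_i\dot f_i-D_i .\tag{10}
$$

Combining this with (4) and $\dot f=\dot G+\frac d{dt}\langle z\rangle$ yields the energy balance. ∎

The adhesive model is described by the function

$$
h(\mu)=\frac{\mu(1-e^{-2\mu})}{2\mu-1+e^{-2\mu}}=\frac1{1+\coth\mu-1/\mu},\qquad h(0)=1 .
$$

It is analytic and bounded on $\operatorname{Re}\mu\ge0$, where $h(\mu)=\frac12(1-e^{-2\mu})+O(1/|\mu|)$. Put

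$$
\Delta(s)=\det\Bigl[sI-J-vP+v\operatorname{diag}\Bigl(0,0,\frac{h(a_1s/v)}{\lambda_1},\frac{h(a_2s/v)}{\lambda_2}\Bigr)\Bigr].
$$

For the adhesive model, the next lemma is a version of the determinant test of [4], [5].

**Lemma II.2 (Linearized stability).** *Fix $v>0$. The adhesive model is exponentially stable if and only if $\Delta$ has no zero with $\operatorname{Re}s\ge0$. In that case, straight running is locally exponentially stable in the Coulomb model. If $\Delta$ has a zero with $\operatorname{Re}s>0$, straight running is Lyapunov unstable in both models.*

*Proof.* Constants may depend on $v$ in this proof. Let $T=\max_i2a_i/v$ and $\eta=\|Z(0)\|$, and normalize $f(0)=0$.

*Adhesive model.* Equations (9) again apply, now with $\dot G=vz(2a,t)/(2a)$. They give $\|f\|_{H^1(0,T)}\lesssim\eta$. Since $z(x,T)=f(T)-f(T-x/v)$, the time-$T$ map $\mathcal T$ is compact. The growth bound of the semigroup is therefore determined by its eigenvalues [16].

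An eigenfunction with eigenvalue $s$ has $z$ proportional to $(1-e^{-sx/v})/s$. For $\operatorname{Re}s\ge0$, this profile has nonzero mean, and it gives $\dot G=(v/C)h(as/v)Y$. By (4), these eigenvalues are exactly the zeros of $\Delta$.

*Comparison.* Let $\mathcal S$ be the time-$T$ map of the Coulomb model. For small $\eta$, it will be shown that

$$
\|\mathcal S(Z(0))-\mathcal TZ(0)\|\lesssim\eta^{4/3}.\tag{11}
$$

Drive Coulomb bristles with the input $f$ of the adhesive solution.

By (7), a bristle entering after time zero has $|z|\lesssim\eta$, so it slides only within $O(\eta)$ of an edge. While it crosses the leading zone, $f$ varies by $O(\eta^{3/2})$. Its tip thus differs from the adhesive one by $O(\eta^{3/2})$ before the trailing zone, and by $O(\eta)$ inside it. These bristles contribute an error $O(\eta^{3/2})$ in $L^2$.

A bristle present initially, with deflection $z_0$, has deflection and tip displacement $O(|z_0|+\eta)$. It can have slid only if $|z_0|>\eta^{2/3}$, or if its initial or current position is within $O(\eta^{2/3})$ of an edge. These bristles have measure $O(\eta^{2/3})$. By Cauchy–Schwarz, they contribute $O(\eta^{4/3})$ in $L^1$.

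The adhesive solution therefore satisfies the Coulomb equations (9) with a uniform error $O(\eta^{4/3})$ in $G$. The contraction property, Gronwall's inequality, and (6) give (11), because no initial bristle remains at time $T$.

*Conclusion.* If $\mathcal T$ has spectral radius below one, (11) and (8) give local exponential stability. For instability, argue as in [13, Theorem 5.1.5]. Let $s$ be an eigenvalue of maximal real part, with eigenfunction $\psi$, and put $\varsigma=|e^{sT}|>1$. Then $\|\mathcal T^n\|\lesssim\varsigma^{7n/6}$.

Start from $\eta\operatorname{Re}\psi$, truncated so that $|z|\le b$. The truncation changes it by $O(\eta^{3/2})$. By induction with (11),

$$
Z(nT)=\eta\operatorname{Re}(e^{snT}\psi)+O\bigl((\eta\varsigma^n)^{4/3}\bigr)
$$

as long as $\eta\varsigma^n$ is below a small constant. The solution thus reaches a size independent of $\eta$. ∎

## III. Onset of micro-shimmy

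### A. Low speeds

For a wave number $\kappa$, define

$$
\Gamma_j(\kappa)=\gamma_j-2\sum_id_{ij}\sin^2(a_i\kappa),\qquad
\Xi_j(\kappa)=\kappa+\sum_id_{ij}\sin(2a_i\kappa).
$$

Since $1/2<\Xi_j'<3/2$, the equation $\Xi_j(\kappa)=\omega_j/v+\operatorname{Im}p_j$ has a unique solution $\kappa_j(v)$. The first term of $\Gamma_j$ measures the energy supplied to mode $j$. The sum measures the loss in the tires, which vanishes when each patch contains a whole number of wavelengths.

**Theorem III.1 (Low-speed stability chart).** *Let $\omega_1\ne\omega_2$. For every $\varepsilon>0$, there is $v_0>0$ such that the following holds for $0<v<v_0$.*

1. *If $\Gamma_j(\kappa_j(v))\le-\varepsilon$ for both $j$, then $\Delta$ has no zero with $\operatorname{Re}s\ge0$.*
2. *If $\Gamma_j(\kappa_j(v))\ge\varepsilon$ for some $j$, then $\Delta$ has a zero $s=\mathrm i\omega_j+O(v)$ with $\operatorname{Re}s>0$.*

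*Proof.* Write $s=v\sigma$ with $\operatorname{Re}\sigma\ge0$. The matrix in $\Delta$ is $sI$ minus an $O(v)$ perturbation of $J$, whose eigenvalues are simple. Denote the perturbed eigenvalue near $\mathrm i\omega_j$ by $v\tilde T_j(\sigma)$. Up to conjugation, the zeros of $\Delta$ are the fixed points of $\tilde T_1$ and $\tilde T_2$.

The map $\tilde T_j$ is continuous and takes values in a disc of fixed radius centered at $\mathrm i\omega_j/v$. On the right half of this disc, first-order perturbation theory and the expansion of $h$ give $\tilde T_j=T_j+O(v)$, where

$$
T_j(\sigma)=\frac{\mathrm i\omega_j}{v}+p_j-\sum_id_{ij}\bigl(1-e^{-2a_i\sigma}\bigr).
$$

The map $T_j$ is $\frac12$-Lipschitz on $\operatorname{Re}\sigma\ge0$, and

$$
T_j(\mathrm i\kappa)-\mathrm i\kappa=\Gamma_j(\kappa)+\mathrm i\bigl[\Xi_j(\kappa_j)-\Xi_j(\kappa)\bigr].\tag{12}
$$

Let $\sigma^+$ be the projection of $\sigma$ onto the closed right half-plane.

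In case 1, (12) shows that $\Gamma_j(\kappa_j)+\mathrm i\kappa_j$ is the fixed point of the contraction $\sigma\mapsto T_j(\sigma^+)$. Any fixed point of $\tilde T_j$ with $\operatorname{Re}\sigma\ge0$ lies within $O(v)$ of it, which is impossible for small $v$.

In case 2, Brouwer's theorem gives a fixed point $\sigma$ of $\sigma\mapsto\tilde T_j(\sigma^+)$ in the disc. If $\operatorname{Re}\sigma\le0$, then (12) gives $\operatorname{Im}\sigma=\kappa_j+O(v)$ and hence $\operatorname{Re}\sigma=\Gamma_j(\kappa_j)+O(v)>0$, a contradiction. Thus $\operatorname{Re}\sigma>0$, and $v\sigma$ is a zero of $\Delta$. ∎

Let $\mathcal U$ be the set of speeds at which $\Delta$ has a zero with positive real part. Both models are unstable at these speeds.

**Theorem III.2 (Micro-shimmy is generic).** *Let $\omega_1\ne\omega_2$ and $\gamma_j>0$. The limit*

$$
\Theta_j=\lim_{R\to\infty}\frac1R\int_0^R\mathbf 1_{\{\Gamma_j(\kappa)>0\}}\,\Xi_j'(\kappa)\,d\kappa
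$$

*exists and is positive, and $\liminf_{V\to0}|\mathcal U\cap(0,V)|/V\ge\Theta_j$.*

*For an unsteered vehicle with $k_1l_1\ne k_2l_2$, exactly one mode has $\gamma_j>0$, and*

$$
\lim_{V\to0}\frac{|\mathcal U\cap(0,V)|}{V}=\Theta_j .
$$

*If also $\gamma_j<d_{1j}+d_{2j}$, infinitely many unstable windows, separated by stable speeds, accumulate at zero.*

*Proof.* The closure of the line $\kappa\mapsto(2a_1\kappa,2a_2\kappa)$ modulo $2\pi$ is a circle or the whole two-torus. The line is equidistributed in it by Weyl's theorem.

On this group, $\Gamma_j$ is real-analytic and nonconstant, so its level sets are null. Hence the mean $\Theta_j(\varepsilon)$ of $\mathbf 1_{\{\Gamma_j>\varepsilon\}}\Xi_j'$ exists and is continuous in $\varepsilon\in\mathbb R$. It is positive at $\varepsilon=0$ because $\Gamma_j(0)=\gamma_j>0$.

Let $\chi(u)$ be the indicator of $\Gamma_j(\Xi_j^{-1}(u+\operatorname{Im}p_j))>\varepsilon$. By a change of variables, $\chi$ has mean $\Theta_j(\varepsilon)$. With $U=\omega_j/V$, integration by parts gives

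$$
\frac1V\int_0^V\chi(\omega_j/v)\,dv=U\int_U^\infty\frac{\chi(u)}{u^2}\,du\longrightarrow\Theta_j(\varepsilon).
$$

Theorem III.1(2), with $\varepsilon\downarrow0$, proves the lower bound.

For the unsteered vehicle, (5) gives $\gamma_1=-\gamma_2\ne0$. The other mode therefore has $\Gamma\le-|\gamma_0|$ everywhere. Theorem III.1(1) shows that the stable speeds have lower density at least $1-\Theta_j$, which proves the limit. Finally, $\gamma_j<d_{1j}+d_{2j}$ makes the mean of $\Gamma_j$ negative, so $\Theta_j<1$. ∎

### B. Higher speeds and rear compliance

In this subsection, $\delta_1=0$ and $\delta_2=\nu Y_2$ with $\nu\ge0$. This describes a rear axle that yields elastically in steer under its own lateral force. Its steady cornering stiffness is $\tilde C_2=C_2/(1+\nu C_2)$. The classical criterion for stability is

$$
\Delta_0(v):=C_1\tilde C_2l^2+mv^2(\tilde C_2l_2-C_1l_1)>0 .\tag{13}
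$$

Define

$$
L_i=l_i+\frac{I_z}{ml_i},\qquad L_*=\frac{4l_1l_2}{l^2}\min_iL_i,\qquad
\bar\omega=\omega_2\max_i\sqrt{\frac{\lambda_i}{\lambda_i-a_i/2}} .
$$

On the imaginary axis, $h(\mathrm ix)=1/(1+\mathrm i\phi(x))$, where $\phi(x)=1/x-\cot x$. This function is convex on $(0,\pi)$ and increases from $0$ to $\infty$, with $\phi(1)<1/2$. Thus $\operatorname{Re}h(\mathrm ix)\ge0$ and $|\operatorname{Im}h(\mathrm ix)|\le\frac12\min\{x,1\}$ for $x>0$.

For $\kappa>0$, put $\nu_1=0$, $\nu_2=\nu$, and

$$
\Lambda_i=\lambda_i+\frac{\operatorname{Im}h(\mathrm ia_i\kappa)}{\kappa}\ge\lambda_i-\frac{a_i}2,\qquad
\beta_i=\frac{\operatorname{Re}h(\mathrm ia_i\kappa)+\nu_iC_i}{\Lambda_i}\ge0 .
$$

**Lemma III.1.** *If $\Delta(\mathrm iv\kappa)=0$ with $\kappa>0$, then $\beta_2<1/L_*$ and $v\bigl(\kappa-\frac12\sqrt{m/I_z}\bigr)\le\bar\omega$.*

*Proof.* At $\sigma=\mathrm i\kappa$, a null vector satisfies

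$$
X_i''=\frac{\lambda_i}{v\Lambda_i(\sigma+\beta_i)}(SX')_i .
$$

In particular, $X'\ne0$. Insert this into the equation for $X'$ and take the inner product with $X'$. This gives $v\kappa\le\bar\omega^2/(v\kappa)+\frac v2\sqrt{m/I_z}$, which implies the second assertion.

Put $c_i=l_iC_i/(I_zv^2\Lambda_i)$, $\iota=I_z/(ml_1l_2)$, and $K=l_1l_2(\iota-1)^2$. Then $L_1L_2-K=\iota l^2$ and $L_1-L_2=(\iota-1)(l_2-l_1)$. Eliminating $X''$ shows that $\Delta(v\sigma)$ is a positive multiple of

$$
\begin{aligned}
\mathcal P(\sigma)={}&\sigma^2(\sigma+\beta_1)(\sigma+\beta_2)+c_1(L_1\sigma-1)(\sigma+\beta_2)\\
&+c_2(L_2\sigma+1)(\sigma+\beta_1)+(L_1L_2-K)c_1c_2 .
\end{aligned}
$$

Suppose that $\beta_2\ge1/L_*$. Set $\Sigma=\beta_1+\beta_2$, $U_i=L_i\beta_1+1$, and $V_i=L_i\beta_2-1$. Then

$$
U_i\ge1,\qquad V_i\ge\frac{(l_1-l_2)^2}{4l_1l_2}.
$$

The equation $\operatorname{Im}\mathcal P(\mathrm i\kappa)=0$ reads $\kappa^2\Sigma=c_1V_1+c_2U_2$. Substituting it into the real part yields

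$$
\begin{aligned}
-\Sigma^2\operatorname{Re}\mathcal P(\mathrm i\kappa)={}&(c_1U_1-c_2U_2)(c_1V_1-c_2V_2)+Kc_1c_2\Sigma^2\\
&+\Sigma\,(c_1\beta_2^2U_1+c_2\beta_1^2V_2).
\end{aligned}\tag{14}
$$

By the arithmetic–geometric mean inequality, the first product is at least $-c_1c_2(\sqrt{U_1V_2}-\sqrt{U_2V_1})^2$. Moreover,

$$
U_1V_2-U_2V_1=(L_2-L_1)\Sigma,\qquad
\bigl(\sqrt{U_1V_2}+\sqrt{U_2V_1}\bigr)^2\ge\frac{(l_1-l_2)^2}{l_1l_2}.
$$

Hence $(\sqrt{U_1V_2}-\sqrt{U_2V_1})^2\le K\Sigma^2$. For $l_1=l_2$, the left side is zero. The right side of (14) is therefore positive, a contradiction. ∎

When $\lambda_2<L_*$, define $x_*\in(0,\pi)$ by $1+\phi(x_*)^2=L_*/\lambda_2$.

**Theorem III.3 (Validity of the classical criterion).** *Assume one of the following.*

*(a) $\nu=0$, $\lambda_2<L_*$, $a_2\sqrt{m/I_z}<2x_*$, and*

$$
v>v_*:=\frac{\bar\omega}{x_*/a_2-\frac12\sqrt{m/I_z}} .
$$

*(b) $\nu C_2L_*\ge\lambda_2+a_2/(2\pi)$, and $v>0$ is arbitrary.*

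*Then the adhesive model is exponentially stable if and only if (13) holds. In the Coulomb model, straight running is locally exponentially stable if $\Delta_0(v)>0$ and unstable if $\Delta_0(v)<0$.*

*Proof.* The value $\Delta(0)$ is a positive multiple of $\Delta_0(v)$, and $\Delta(s)\to+\infty$ along the positive real axis. This settles the case $\Delta_0\le0$. Assume $\Delta_0>0$.

There is no zero $\mathrm iv\kappa$ with $\kappa>0$. In case (a), $a_2\kappa\le x_*$ implies $\Lambda_2\le\lambda_2$ and $\beta_2\ge1/L_*$. Lemma III.1 thus forces $\kappa>x_*/a_2$ and then $v\le v_*$. In case (b), $\Lambda_2\le\lambda_2+a_2/(2\pi)$ for every $\kappa$, because $\operatorname{Im}h(\mathrm ix)\le0$ for $0<x\le\pi$. Hence $\beta_2\ge1/L_*$ always.

Replace $a_i$ by $ta_i$ in $\Delta$, for $t\in[0,1]$, keeping $\lambda_i$ and $C_i$ fixed. The exclusion of imaginary zeros persists, and the zeros in the right half-plane remain bounded. Their number is therefore independent of $t$.

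At $t=0$, one obtains the quartic $\mathcal P$ with constant coefficients and $\beta_2\ge1/L_*$. Write it as $\sigma^4+A_3\sigma^3+A_2\sigma^2+A_1\sigma+A_0$. Its coefficients are positive. Positivity of (14) at $\kappa^2=A_1/A_3$ is exactly the Hurwitz inequality $A_1A_2A_3>A_1^2+A_0A_3^2$. There are thus no zeros in the closed right half-plane, and Lemma II.2 applies. ∎

**Remark III.1.** Under the two geometric inequalities in (a), stability at all sufficiently high speeds is equivalent to $C_1l_1\le C_2l_2$. This is the conjecture of [5], with neutral vehicles included.

Some restriction is necessary. Let $\nu=0$ and $\lambda_i'=\lambda_i-a_i/3$. Since $h(\mu)=1-\mu/3+O(\mu^2)$, the equation $\Delta(v\sigma)=0$ near $\sigma=0$ takes the following form as $v\to\infty$:

$$
I_zv^2\sigma^2+\bigl[l_1C_1(L_1+\lambda_1')+l_2C_2(L_2-\lambda_2')\bigr]\sigma+l_2C_2-l_1C_1=O(|\sigma|^2+v^{-2}).
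$$

If the bracket is negative, an understeer vehicle has roots $\sigma$ of size $1/v$ with positive real part of size $1/v^2$. This requires a rear relaxation length exceeding $L_2$.

## IV. Micro-shimmy with Coulomb friction

### A. Periodic motions

The first lemma shows that sliding near the leading edge dissipates energy at least cubically in a small amplitude. Put $c_0=\min\{a_1/3,\,a_2/3,\,1/(12b_+)\}$.

**Lemma IV.1.** *Suppose that $\operatorname{osc}f=A$ on a time interval during which the tire rolls a distance at most $c_0\min\{A,1\}$. Then that tire dissipates energy $\gtrsim A\min\{A,1\}^2$ during the interval.*

*Proof.* Let $\theta=c_0\min\{A,1\}$. Bristles starting in $[\theta,2\theta]$ remain in $[\theta,3\theta]$, where $b_-\theta\le b\le A/4$. Each of their tips travels at least $A/2$. The dissipated energy is thus at least $\frac{C}{2a^2}\,\theta\cdot b_-\theta\cdot\frac A2$. ∎

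Consider now inputs of frequency $v\kappa$, with $\kappa\ge1$, as functions of the phase $\vartheta=v\kappa t$. Let $\mathcal C$ be the space of continuous functions with $f(\vartheta+\pi)=-f(\vartheta)$, with the supremum norm. Write $\hat f=\pi^{-1}\int_0^{2\pi}fe^{-\mathrm i\vartheta}d\vartheta$.

A bristle entering at phase $\vartheta_0$ is at $x=(\vartheta-\vartheta_0)/\kappa$. The mean tip position is

$$
\mathcal G_\kappa[f](\vartheta)=\frac1{2a\kappa}\int_{\vartheta-2a\kappa}^{\vartheta}g(\vartheta;\vartheta_0)\,d\vartheta_0 .
$$

This operator is odd and commutes with translations. By (6), it maps $\mathcal C$ into itself and is continuous in $(\kappa,f)$. For $f=\operatorname{Re}(Ae^{\mathrm i\vartheta})$ with $A\ne0$, define the describing function $\mathcal N$ by

$$
\widehat{\mathcal G_\kappa[f]}=\mathcal N(|A|,\kappa)\,\frac{A}{\mathrm i\kappa}.
$$

**Lemma IV.2.** *If $f,\tilde f\in\mathcal C$ have norm at most $\rho$, then*

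$$
\|\mathcal G_\kappa[f]-\mathcal G_\kappa[\tilde f]\|\lesssim(\kappa^{-1}+\rho)\|f-\tilde f\|.\tag{15}
$$

*Moreover, for $A>0$:*

1. *$|\mathcal N|\lesssim1+\kappa A$ and $\operatorname{Re}\mathcal N\ge0$.*
2. *$\mathcal N=(1-e^{-2\mathrm ia\kappa})/(2a)+O(\kappa A)$ if $\kappa A\le b_-$.*
3. *$\operatorname{Re}\mathcal N\gtrsim\kappa A$ if $2\pi/(c_0\kappa)\le A\le1$.*

*Proof.* By (6), $|g|,|\tilde g|\le\rho$ and $|g-\tilde g|\le\|f-\tilde f\|$. No sliding occurs in $[\theta,2a-\theta]$, where $\theta=3\rho/b_-$. If $\theta\ge a$, (15) is immediate.

Otherwise, $g-\tilde g$ in this zone equals its value at $x=\theta$, which is an antiperiodic function of $\vartheta_0$. Its integral over any interval has modulus at most $2\pi\|f-\tilde f\|$. The two edge zones contribute at most $2\theta\kappa\|f-\tilde f\|$. Dividing by $2a\kappa$ proves (15), and hence the bound on $|\mathcal N|$.

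If $\kappa A\le b_-$, then $|f(\vartheta)-f(\vartheta_0)|\le b_-x$. Thus $g=f(\vartheta_0)$ except in a trailing zone of width $O(A)$. The operator differs from the moving average of $f$ by $O(A^2)$, which proves statement 2.

By (10) and $Y=(C/a)(f-G)$, the energy dissipated per period is

$$
-\frac Ca\int_0^{2\pi}\mathcal G_\kappa[f]\,f'\,d\vartheta=\frac{\pi C}{a\kappa}A^2\operatorname{Re}\mathcal N .
$$

This is nonnegative. The tire rolls $2\pi/\kappa$ per period, so Lemma IV.1 gives statement 3. ∎

**Theorem IV.1 (Self-excited oscillations).** *Let $\omega_1\ne\omega_2$, and suppose that $\omega_{3-j}/\omega_j$ is not an odd integer, which is automatic for $j=2$. For every $\varepsilon>0$, there are $v_0,R_-,R_+>0$ with the following property. If $0<v<v_0$ and $\Gamma_j(\kappa_j(v))\ge\varepsilon$, the Coulomb model has a periodic solution with*

$$
X(t)=vR\operatorname{Re}(\zeta_je^{\mathrm i\Omega t})+O(v^2),\qquad \Omega=\omega_j+O(v),\qquad R_-\le R\le R_+ .
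$$

*Its energy is $\asymp v^2$, and its mean frictional power is $\frac12\gamma_jR^2v^3+O(v^4)$. The implicit constants may depend on $\varepsilon$.*

*Proof.* Drop the index $j$, and put $\Omega=v\kappa$. Consider the rectangle

$$
R_-\le R\le R_+,\qquad |\kappa-\omega/v|\le N .
$$

The constants $R_+$, $N$, $R_-$, and $v_0$ will be chosen in this order. Remainders in powers of $v$ may depend on the first three.

*Step 1: the linear equation.* The matrix $J+vP$ has a simple eigenvalue $s_v=\mathrm i\omega+vp+O(v^2)$. Take right and left eigenvectors $\zeta_v,\eta_v=\zeta+O(v)$ with $\eta_v^*\zeta_v=1$.

For $G\in\mathcal C^2$, expand the first equation in (9) in odd Fourier harmonics. By nonresonance, the only small divisor belongs to $\zeta_ve^{\mathrm i\vartheta}$ and its conjugate. Solving for all other components defines an operator $\mathcal R$. It depends continuously on $\kappa$ and is uniformly bounded from $L^2$ to $H^1$, hence in the supremum norm. The function

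$$
W=vR\operatorname{Re}(\zeta_ve^{\mathrm i\vartheta})+\mathcal RG
$$

solves the equation if and only if

$$
(\mathrm i\Omega-s_v)\,vR+s_v\,\eta_v^*B\hat G=0.\tag{16}
$$

*Step 2: the tires.* The relation $f=G+H(W-BG)$ becomes

$$
f=vR\operatorname{Re}(H\zeta_ve^{\mathrm i\vartheta})+(I-HB+H\mathcal R)\,\mathcal G_\kappa[f].
$$

By (15), the right side is a contraction, with constant $O(v)$, on the ball of radius $2vR_+\|H\|$ in $\mathcal C^2$. Its fixed point depends continuously on $(R,\kappa)$ and satisfies

$$
f=vR\operatorname{Re}(H\zeta e^{\mathrm i\vartheta})+O(v^2),\qquad G=O(v^2).
$$

Using (15) again,

$$
\hat G_i=\frac{vR\,(H\zeta)_i}{\mathrm i\kappa}\,\mathcal N_i\bigl(vR|(H\zeta)_i|,\kappa\bigr)+O(v^3),
$$

where the main term is omitted if $(H\zeta)_i=0$. One has $(\zeta^*B)_i(H\zeta)_i=2a_id_i$. Dividing (16) by $v^2R$ therefore gives $\Phi(R,\kappa)=0$, where $\Phi$ is continuous and

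$$
\Phi=\mathrm i\Bigl(\kappa-\frac\omega v\Bigr)-p+\sum_i2a_id_i\,\mathcal N_i+O(v).
$$

*Step 3: amplitude and frequency.* At least one $d_i$ is positive, and $v\kappa\to\omega$. Lemma IV.2(1) and (3) allow $R_+$ to be chosen so that $\operatorname{Re}\Phi>0$ on $R=R_+$. By Lemma IV.2(1), $N$ can then be chosen so that $\pm\operatorname{Im}\Phi>0$ on $\kappa=\omega/v\pm N$.

On $R=R_-$, Lemma IV.2(2) gives

$$
\Phi=\mathrm i\kappa-T(\mathrm i\kappa)+O(R_-)+O(v).
$$

By (12), $\operatorname{Im}\Phi=0$ forces $\kappa=\kappa_j(v)+O(R_-)+O(v)$ on this side. Hence $\operatorname{Re}\Phi\le-\varepsilon/2$ at such points, if $R_-$ and then $v_0$ are small.

Apply Brouwer's theorem to the map

$$
(R,\kappa)\mapsto(R-\operatorname{Re}\Phi,\ \kappa-\operatorname{Im}\Phi),
$$

followed by projection onto the rectangle. At a fixed point, $\kappa$ cannot be an endpoint, so $\operatorname{Im}\Phi=0$. Then $R$ cannot be an endpoint either, so $\Phi=0$.

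The resulting pair $(W,f)$ solves (9), and $X=W-BG$ has the stated form. Also $|z_i|\le2\|f_i\|\lesssim v$, so $E\asymp v^2$. Averaging (8) over a period gives the power. ∎

### B. A bound for all motions

The orders in Theorem IV.1 cannot be exceeded, even by motions that begin with the tires fully sliding.

**Theorem IV.2 (Size of micro-shimmy).** *For every vehicle and every law (3), there are $v_0,\varepsilon_0>0$ with the following property. If $0<v<v_0$, every solution of the Coulomb model with $E(0)\le\varepsilon_0/v^2$ satisfies $\limsup_{t\to\infty}E(t)\lesssim1$ and*

$$
\limsup_{T\to\infty}\frac1T\int_0^T|X|^2\,dt\lesssim v^2,\qquad
\limsup_{T\to\infty}\frac1T\int_0^TD\,dt\lesssim v^3 .
$$

*Proof.* On $[n,n+1]$, let $\rho_n=\max|X|$ and $A_n=\max_i\operatorname{osc}f_i$.

*Step 1: the tires detect every motion.* Extend each bristle outside the patch by $b=0$. Comparing it in (6) with constant input and threshold shows that its deflection varies by at most $2A_n+b_+v$. Hence $\operatorname{osc}Y_i$ and $\operatorname{osc}q_i$ are $O(A_n+v)$.

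Now $\dot X'=-S^{\mathrm T}X''+O(v\rho_n)$ and $\operatorname{diag}(\sqrt{k_i})\dot q=SX'+O(v\rho_n)$. For $0\le t\le1$, it follows that

$$
tSX'(n)-\tfrac12t^2SS^{\mathrm T}X''(n)=O(A_n+v+v\rho_n).
$$

Taking $t=1/2$ and $t=1$ bounds $X(n)$, since $S$ is invertible. This in turn bounds $X$ on the whole interval. For small $v$, therefore, $\rho_n\lesssim A_n+v$.

By Lemma IV.1, there are constants $c,M>0$ such that, with $E_n=E(n)$,

$$
E_{n+1}-E_n\le\|P\|v\rho_n^2-c\,\rho_n\min\{\rho_n,1\}^2\,\mathbf 1_{\{\rho_n\ge Mv\}} .\tag{17}
$$

*Step 2: an absorbing set.* For small $v$, (8) gives $E\le2E_n$ on $[n,n+1]$, so $\rho_n^2\le4E_n$. Since $|z_i|\le b_i$, there is a constant $E_b$ with $E\le\frac12|X|^2+E_b$.

If $E_b+\frac12\le E_n\le\varepsilon_0/v^2$, then $\rho_n\ge1$ and $v\rho_n\le2\sqrt{\varepsilon_0}$. For small $\varepsilon_0$, (17) gives $E_{n+1}\le E_n-c/2$. If $E_n<E_b+\frac12$, then $E_{n+1}<2E_b+1$. For small $v$, it follows that $E_n\le2E_b+1$ for all large $n$.

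*Step 3: averaging.* For large $n$, $\rho_n\lesssim1$. Inequality (17) and Young's inequality then give

$$
E_{n+1}-E_n\le O(v^3)-c'\rho_n^3
$$

with $c'>0$. Summation bounds the asymptotic mean of $\rho_n^3$ by $O(v^3)$. Hölder's inequality gives the first estimate, and (8) gives the second. ∎

## V. Suppression of micro-shimmy

**Theorem V.1 (Suppression criterion).** *Let $\omega_1\ne\omega_2$, and let $\gamma_j$ be given by (5).*

1. *If $\max_j\gamma_j>0$, both models are unstable on a set of speeds with positive lower density at zero.*
2. *If $\max_j\gamma_j<0$, then at every sufficiently small speed the adhesive model is exponentially stable and the Coulomb model is locally exponentially stable. Moreover, every Coulomb solution with $E(0)\le\varepsilon_0/v^2$ satisfies $E(t)\to0$ exponentially.*

*Proof.* Statement 1 follows from Theorem III.2. Since $\Gamma_j\le\gamma_j$, Theorem III.1 and Lemma II.2 give the first part of statement 2. For the last part, Theorem IV.2 allows one to assume $|X|\lesssim1$.

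Let $\Pi_j$ be the orthogonal projection onto the real plane of mode $j$. On symmetric matrices, the map $Q\mapsto QJ-JQ$ is skew-adjoint, and its kernel is spanned by $\Pi_1$ and $\Pi_2$. Since $\operatorname{tr}(\Pi_jP)=2\gamma_j$, there is a symmetric $Q$ with

$$
P+P^{\mathrm T}+QJ-JQ=2\sum_j\gamma_j\Pi_j .
$$

The function $\mathcal V=E+\frac v2X^{\mathrm T}QX$ is comparable to $E$ and satisfies

$$
\dot{\mathcal V}=v\sum_j\gamma_j|\Pi_jX|^2-D+O\bigl(v^2|X|^2+v|X||\dot G|\bigr).
$$

Split each patch at distance $\theta$ from its edges. By (8), $\langle|\dot g|\rangle\lesssim\theta(|X|+v)+D/\theta$ for every $\theta>0$. Optimizing over $\theta$ gives

$$
|\dot G_i|^2\le\langle|\dot g_i|\rangle^2\lesssim(|X|+v)D .\tag{18}
$$

Young's inequality now yields, for small $v$ and some $c>0$,

$$
\dot{\mathcal V}\le-cv|X|^2-\tfrac12D .
$$

Thus $X$ is square integrable. Its derivative is bounded, so $X\to0$, and eventually $|X|\le v$.

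It remains to control deflections with zero mean. Put $\tilde z=z-\langle z\rangle$ and $\mathcal W=\langle(2a-x)\tilde z^2\rangle$. Along a bristle, the derivative of $\tilde z$ is $\dot G-\dot g$. Hence

$$
\dot{\mathcal W}=-v\langle\tilde z^2\rangle+v\langle z\rangle^2+2\bigl\langle(2a-x)\tilde z(\dot G-\dot g)\bigr\rangle .
$$

The Coulomb law gives $-\tilde z\dot g\le|\langle z\rangle||\dot g|$. By (18), the last term is therefore at most a constant times $\sqrt{vD}\,(\langle\tilde z^2\rangle^{1/2}+|X|)$. Consequently,

$$
\dot{\mathcal W}\le-\tfrac v2\langle\tilde z^2\rangle+O(v|X|^2+D).
$$

Adding a small multiple of $\mathcal W_1+\mathcal W_2$ to $\mathcal V$ gives a function comparable to $E$ that decays at a rate $\gtrsim v$. ∎

Say that a law (3) *succeeds* if statement 2 applies and *fails* if statement 1 applies.

**Corollary V.1.** *Let $k_1l_1\ne k_2l_2$, and let $j$ be the mode with $(-1)^j\gamma_0>0$.*

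1. *Every feedback of $(v_y,r)$ alone with speed-independent gains fails, even if both axles are steered.*
2. *Some law (3) with $\delta_2=0$ succeeds if $I_z\ne ml_1l_2$. Every such law fails if $I_z=ml_1l_2$.*
3. *The passive law $\delta_1=0$, $\delta_2=\nu Y_2$ succeeds for $\nu>\nu_*$ and fails for $\nu<\nu_*$, where*

$$
\nu_*=\frac{2|\gamma_0|}{k_2(n_j)_2^2}<\infty .
$$

*Proof.* Statement 1 follows from (5).

The off-diagonal entry of $SS^{\mathrm T}$ is $\sqrt{k_1k_2}\,(1/m-l_1l_2/I_z)$. If it is nonzero, no component of $n_1$ or $n_2$ vanishes. Since $y_1$ and $y_2$ are independent, the first row of $F_Y$ then assigns $\gamma_1$ and $\gamma_2$ freely.

If it is zero, one mode has vanishing front force, that is, $v_y=-l_1r$. For this mode, direct substitution gives $\gamma=1/(2l)$ under every front-steering law. This proves statement 2.

In both cases, $(n_j)_2\ne0$, and statement 3 follows from (5). ∎

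Theorem III.3(b) complements this corollary. With the explicit compliance given there, straight running is stable at every speed, provided that $\tilde C_2l_2\ge C_1l_1$.

## VI. Numerical example

The vehicle of [5] has $m=1300$ kg and $I_z=2000$ kg m². Its front and rear parameters are $l_i=1,\,1.6$ m, $C_i=70,\,90$ kN/rad, $a_i=0.055,\,0.045$ m, and $\lambda_i=0.195,\,0.225$ m. The following values come from the formulas above; no simulation is involved.

| Quantity | Approximate value |
|---|---|
| Frequencies $\omega_1,\ \omega_2$ | 21.3, 28.6 rad/s |
| $\gamma_2=-\gamma_1$, unsteered | 0.193 m⁻¹ |
| $d_{12},\ d_{22}$ | 0.0013, 1.11 m⁻¹ |
| Density $\Theta_2$ of unstable low speeds | 0.21 |
| $L_*$ | 2.40 m |
| Threshold $v_*$ | 0.50 m/s |
| Critical rear compliance $\nu_*$ | 0.055 deg/kN |
| Compliance sufficient at all speeds | 0.062 deg/kN |

About one fifth of all sufficiently low speeds are thus unstable, while the vehicle is stable at every speed above 0.51 m/s. The leading-order condition $\Gamma_2(\kappa_2(v))>0$ places the highest window between approximately 0.37 and 0.46 m/s. Theorem III.1 does not certify this particular window, but it contains the speed 0.4 m/s at which growing oscillations are reported in [5].

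With the last compliance in the table, the vehicle remains understeer and is stable at every speed. That value is only about 12% above the level below which micro-shimmy persists.

## VII. Conclusions

In the single-track model with undamped brush tires, micro-shimmy occurs for every unsteered vehicle whose lateral stiffnesses are not exactly balanced. Coulomb friction does not remove the instability. At low speed, it limits the root-mean-square motion to order $v$ and the power loss to order $v^3$, and periodic solutions attain both orders under a nonresonance condition. The low-speed instability can be removed by a passive rear compliance with a sharp threshold.

The borderline case $\max_j\gamma_j=0$, which includes the balanced unsteered vehicle, is not decided here. Neither uniqueness nor orbital stability of the periodic motions has been proved, and the low-speed thresholds $v_0$ are not explicit. Aligning moments and material damping may change the low-speed picture, and their inclusion is the natural next step toward experiments.
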